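# Relative Completeness with Optimal Variants for the Regular Extension of TREBL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative completeness theorem for the temporal Event-B logic TREBL presupposes a sufficiently refined machine and leaves open how far the logic can be extended. We show that a bisimulation-invariant temporal operator has a sound and complete rule that compares well-founded variants across one step if and only if it is definable in the modal μ-calculus. For each such operator we then determine the least ordinal that suffices as the range of the variants. On machines with at most $\kappa$ successors per state, for an infinite cardinal $\kappa$, it is $1$, $\omega$, $\omega_1$ or $\kappa^+$. On finitely branching machines it is $1$, $\omega$ or $\omega_1$. It is decidable which case applies. These bounds are attained without refinement, and neither arbitrary one-step premises nor bisimilar refinements can lower them. Completeness is relative to the truth of the non-temporal premises, with invariants and variants available as constants of the context.

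## Introduction

Liveness proofs for Event-B machines [1] rest on variants, i.e. terms with values in a well-founded set that certain events must decrease. Hoang and Abrial [11] gave variant rules for existence, progress and persistence, and Ferrarotti et al. [7] studied their completeness. Schewe et al. [24] extended this work to the logic TREBL, in which "always" and "eventually" may be nested and may refer to all traces or to one trace.

The main theorem of [24] asserts that every TREBL formula satisfied by a machine is derivable, under three assumptions. The machine is consistent, its invariant includes every state formula true in all reachable states, and it has been refined until the required variants are definable. The authors remark that TREBL does not seem to be a maximal logic with such a theorem.

**Rationale and Scope.** The use of a completeness theorem depends on where its variants take their values. Event-B offers natural numbers and finite sets, whereas unbounded choice can force transfinite values already in termination proofs [2]. Yet the failure of one rule over $\mathbb N$ does not exclude a better rule, or a helpful refinement. We therefore ask what can be achieved when all rules are admitted.

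Three conventions delimit the question. First, premises speak about a state and its immediate successors. Second, a refinement may replace a machine by any bisimilar one, for instance by adding auxiliary variables. We exclude refinements that preserve only traces, as the look-ahead construction in [24] is designed to do, since nested formulae also observe branching. Third, completeness is relative to the truth of the non-temporal premises, and auxiliary predicates and functions may be named by new constants of the context.

**Contribution of this Article.** Call a temporal operator *regular* if it is definable in the modal μ-calculus. Three rule schemes give relative completeness for the extension of TREBL by all monotone regular operators, with the machine and its invariant left unchanged (Theorem 3.1). This step adapts the classical method of progress measures [20, 26]. Our contribution is to determine its exact limits.

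1. *The logic is maximal.* No other bisimulation-invariant operator has a sound and complete rule built from predicates and comparisons of variants, even up to refinement (Theorem 3.2).
2. *The optimal variants can be computed.* For each regular operator we determine the least sufficient ordinal, for finite branching and for every infinite bound on branching (Theorem 3.8).

The second result contains two collapse theorems. If a regular operator has any sound rule over a fixed set of auxiliary values, however large, that is complete for all machines, then countable ordinals suffice as variants. If that set can be chosen countable, then natural numbers suffice. The given rule may use arbitrary one-step premises and refinement. The resulting rule uses only comparisons and needs no refinement.

**Organisation of the Article.** Section 1 defines the logic and Section 2 its rules. Section 3 proves completeness, maximality and optimality, and gives examples. Section 4 discusses related work. Appendix A proves the main combinatorial lemma.

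## 1. The Regular Temporal Event-B Logic

### 1.1. Machines and Temporal Operators

Once its context is interpreted, an Event-B machine determines a set of states and a successor relation $\to$. We add a dummy event that loops in deadlocked states, so that every state has a successor. Conversely, every such graph is given by a machine with one variable and one event.

Fix finitely many propositions $p_1,\dots,p_m$ as placeholders for formulae, and let $\Sigma$ be the set of their valuations. A *system* is a graph as above with a letter $\lambda(s)\in\Sigma$ at each state $s$. For an infinite cardinal $\kappa$, it is *$\kappa$-branching* if every state has at most $\kappa$ successors.

An *operator* $P$ is a property of states of systems that is invariant under bisimilarity. It is *monotone* if it is preserved when propositions are made true in more states. The TREBL operators $\square,\lozenge$ (on all traces) and $\square^1,\lozenge^1$ (on some trace) are monotone. We use their trace semantics, and we rely on none of the lemmata of [24].

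### 1.2. Regular Operators

The *dominant* value of a bounded infinite sequence of natural numbers is the largest value that occurs infinitely often.

An *automaton* has a finite set $Q$ of states, an initial state $q_0$, and for $q\in Q$ and $a\in\Sigma$ a positive Boolean combination $\delta(q,a)$ of *literals*. A literal is either *existential*, $\mathcal N^1(\pi,q')$, or *universal*, $\mathcal N(\pi,q')$. Here $\pi\in\mathbb N$ is its *priority* and $q'\in Q$ its *target*.

Acceptance is defined by a game. At position $(s,q)$, Eve resolves the disjunctions and Adam the conjunctions of $\delta(q,\lambda(s))$ until a literal is reached. Its *owner*, Eve for an existential literal and Adam for a universal one, picks a successor $s'$. The play continues at $(s',q')$. A player who cannot move loses, and Eve wins an infinite play if its dominant priority is even. The state $s$ is accepted if Eve wins from $(s,q_0)$.

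Automata recognise exactly the regular operators, with effective translations [27]. We also use the following published facts.

- **(F1)** In a parity game on any arena, the positions split into the winning regions of the two players. Each player has one positional strategy that wins from the whole region [28].
- **(F2)** In a game with a finite arena and an ω-regular winning condition, one player has a finite-memory winning strategy, and this player can be computed [4].
- **(F3)** Every regular operator, and its complement, is effectively recognised by a *disjunctive automaton* [13]. Such an automaton has finitely many states $z$, priorities $\Omega(z)$, and families $\Delta(z,a)$ of non-empty sets of states. At $(s,z)$ the first player picks $Z\in\Delta(z,\lambda(s))$ and a relation whose two projections are the set of successors of $s$ and the set $Z$. The opponent picks a pair from this relation. Acceptance means that the first player can keep moving and make the dominant priority even.
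- **(F4)** The *ω-expansion* of a state is its tree unravelling with $\omega$ copies of every child. For each sentence $\psi$ of monadic second-order logic (MSO), "the ω-expansion satisfies $\psi$" is a regular operator [14].

**Definition 1.1.** An automaton is

- *safety* if all its priorities are $2$;
- *Büchi* if all its priorities lie in $\{1,2\}$;
- *tame* if, for some even $e$, all priorities are at most $e$ and all universal literals have priority $e$;
- *tame Büchi* if it is both tame and Büchi.

An operator is of one of these kinds if some automaton of that kind recognises it.

### 1.3. Definition of the Logic

Let $\mathcal L$ be the set of state formulae of Event-B. They may contain free rigid variables.

**Definition 1.2.** The logic $\mathrm{TREBL}^\mu$ is the closure of $\mathcal L$ under $\wedge$, $\vee$, quantification over rigid variables, and the formation of $P(\varphi_1,\dots,\varphi_m)$ for monotone regular operators $P$. The last formula holds in the states that satisfy $P$ when each $p_i$ is interpreted by $\varphi_i$.

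Duals of monotone regular operators are monotone and regular, so negation is definable. The logic contains TREBL, the UNTIL operators and CTL$^*$.

## 2. Sound Derivation Rules

### 2.1. Rules and Variant Terms

Our lower bounds use a general notion of rule, in which a single function collects all auxiliary predicates and terms of a proof.

**Definition 2.1.** A *rule* consists of a set $D$, its *domain*, and arbitrary sets $\mathit{Init}\subseteq D$ and $\mathit{Step}\subseteq\Sigma\times D\times\mathcal P(D)$. An *annotation* of a system is a map $f$ from its states to $D$ such that
$$\bigl(\lambda(s),\,f(s),\,\{f(s')\mid s\to s'\}\bigr)\in\mathit{Step}\quad\text{for all }s.$$
It *proves* $s$ if $f(s)\in\mathit{Init}$. For an operator $P$, the rule is

- *sound* if every proved state of every system satisfies $P$;
- *complete* on a class of systems if each system in the class has an annotation proving all its states that satisfy $P$;
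- *complete up to refinement* on the class if each such state is bisimilar to a proved state of some system.

The usual variant rules are more special. A *comparison rule* uses predicates $I_1,\dots,I_h$ and variants $t_1,\dots,t_k$ with values in a well-founded partial order $V$. Primes denote values in a successor state. Its *atoms* are the $p_i$, the $I_i$ and $I_i'$, and the comparisons by $\le$ among $t_1,\dots,t_k,t_1',\dots,t_k'$. Its step condition is a Boolean combination of statements "some successor satisfies $\gamma$", where $\gamma$ is a Boolean combination of atoms. Its initial condition is a Boolean combination of the $I_i$.

For each $V$ this is a rule with domain $\{0,1\}^h\times V^k$. A comparison rule is *sound* if it is sound for every $V$. For completeness, $V$ may depend on the system unless we specify it.

### 2.2. Variants for Regular Operators

**Lemma 2.2.** *Suppose some edges of a graph are marked, and no path contains infinitely many marked edges. Then there is an ordinal-valued function $\rho$ on the vertices that does not increase along edges and decreases along marked edges. It can be chosen so that $\rho(x)$ is finite if finitely many vertices are reachable from $x$, and $\rho(x)<\kappa^+$ if at most $\kappa$ are, for infinite $\kappa$.*

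*Proof.* Write $y\prec x$ if some path from $x$ to $y$ contains a marked edge. This relation is well-founded. Take its rank function $\rho(x)=\sup\{\rho(y)+1\mid y\prec x\}$. ∎

Given an automaton $\mathcal A$, take a predicate $I_q$ for each state $q$, and a variant $t_{q,r}$ for each $q$ and each odd priority $r$. For a literal with priority $\pi$ and target $q'$ in $\delta(q,a)$, consider the formula
$$I'_{q'}\ \wedge\bigwedge_{r>\pi}t'_{q',r}\le t_{q,r}\ \wedge\bigwedge_{r=\pi}t'_{q',r}<t_{q,r}, \tag{1}$$
where $r$ ranges over the odd priorities. Obtain $\hat\delta(q,a)$ by replacing each existential literal by "some successor satisfies (1)" and each universal literal by "all successors satisfy (1)". The *variant formula* $\mathrm{var}_{\mathcal A}$ says that every state satisfies
$$\bigwedge_{q,a}\bigl(I_q\wedge\lambda=a\ \rightarrow\ \hat\delta(q,a)\bigr).$$
With the initial condition $I_{q_0}$, this is a comparison rule.

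**Lemma 2.3.** *This rule is sound and complete for the operator recognised by $\mathcal A$. On $\kappa$-branching systems $V=\kappa^+$ suffices. Moreover:*

1. *if $\mathcal A$ is safety, there are no variants;*
2. *if $\mathcal A$ is tame Büchi, $V=\omega$ suffices on all systems;*
3. *if $\mathcal A$ is tame, $V=\omega_1$ suffices on all systems;*
4. *if $\mathcal A$ is Büchi, $V=\omega$ suffices on finitely branching systems.*

*Proof.* Given an annotation, Eve plays so that the current subformula of $\hat\delta$ remains true, and she picks successors satisfying (1). If an odd $r$ were dominant, the values $t_{q,r}$ along the play would eventually never increase and would decrease infinitely often. This is impossible, so the rule is sound.

For completeness, let $I_q$ hold at $s$ if Eve wins from $(s,q)$. Fix her positional strategy by (F1). Form the graph on her winning positions $(s,q)$ whose edges are the rounds consistent with it. For odd $r$, keep the edges of priority at most $r$ and mark those of priority $r$. Lemma 2.2 supplies the variants $t_{q,r}$, which we set to $0$ outside $I_q$. Then $\mathrm{var}_{\mathcal A}$ holds.

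On a $\kappa$-branching system, each position reaches at most $\kappa$ positions. If $\mathcal A$ is tame, the kept edges all come from existential literals, so each position has finitely many of them and reaches countably many positions. In cases 2 and 4 each position has finitely many kept edges, and all are marked. By König's lemma it reaches finitely many positions. The bounds now follow from Lemma 2.2. ∎

### 2.3. Nested Temporal Operators

Fix a machine. For a predicate $J$ of the state and the rigid variables, the judgement $J\vdash\varphi$ is intended to mean that $J$ implies $\varphi$. The system $\mathfrak R^\mu$ has three rule schemes, in which $\models$ denotes truth for all states and all values of the rigid variables:

$$\frac{\models J\to\varphi}{J\vdash\varphi}\ (\varphi\in\mathcal L)\qquad\qquad\frac{\models J\to\circ(J_1,\dots,J_m)\qquad J_i\vdash\varphi_i\ \ (1\le i\le m)}{J\vdash\circ(\varphi_1,\dots,\varphi_m)}$$

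$$\frac{\models J\to I_{q_0}\qquad\models\mathrm{var}_{\mathcal A}[p_i:=J_i]\qquad J_i\vdash\varphi_i\ \ (1\le i\le m)}{J\vdash P(\varphi_1,\dots,\varphi_m)}$$

Here $\circ$ is $\wedge$, $\vee$, $\forall x$ or $\exists x$, and $\mathcal A$ recognises $P$. Predicates and variants may depend on rigid variables. Quantification over successors is expressed by the guards and before-after predicates of the events.

## 3. Relative Completeness

### 3.1. Completeness and Maximality

**Theorem 3.1.** *For every machine, every predicate $J$ and every $\varphi\in\mathrm{TREBL}^\mu$, the implication $J\to\varphi$ is true if and only if $J\vdash\varphi$ is derivable in $\mathfrak R^\mu$ with suitable auxiliary predicates and variants as context constants.*

*Proof.* Soundness of the last scheme follows from Lemma 2.3 and monotonicity. Soundness of the others is immediate. For completeness, use induction on $\varphi$. Take for $J_i$ the truth set of the immediate subformula $\varphi_i$. In the temporal case apply Lemma 2.3 for each value of the rigid variables. ∎

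Taking for $J$ the set of initial states gives relative completeness for formulae satisfied by the machine.

**Theorem 3.2.** *An operator has a sound comparison rule that is complete up to refinement on all systems if and only if it is regular. In that case it has one that is complete without refinement.*

*Proof.* Lemma 2.3 deals with regular operators. Conversely, take such a rule for $P$, with $k$ variants. We construct an MSO sentence $\psi$ saying of a tree that, for some $V$, an annotation proves its root.

The sentence guesses the predicates. At each node it also guesses the truth values of all comparisons among the variants of that node and of its parent. The initial and step conditions are first-order in these guesses.

Let $\preceq$ be the preorder on $\text{nodes}\times\{1,\dots,k\}$ generated by the comparisons guessed true. The sentence demands that no comparison guessed false holds in $\preceq$, and that the strict part of $\preceq$ is well-founded. Both demands are expressible in MSO, because a subset of $\text{nodes}\times\{1,\dots,k\}$ is a $k$-tuple of sets of nodes.

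If the demands are met, the quotient by $\preceq$ is a suitable $V$. Conversely, take the guesses from an annotation. Then $x\preceq y$ implies that the value of $x$ is at most that of $y$. If these values are equal, so are all values on a connecting chain. Each link can then be reversed, and $y\preceq x$. Thus strict descent in $\preceq$ gives strict descent in $V$, and both demands are met.

By (F4), the operator $P'$ given by "the ω-expansion satisfies $\psi$" is regular. Soundness and bisimulation invariance give $P'\subseteq P$. A state satisfying $P$ is bisimilar to a proved state, and annotations lift to ω-expansions. Since $P'$ is bisimulation invariant, $P\subseteq P'$. ∎

### 3.2. Rules with Small Domains

We now prove converses to the four cases of Lemma 2.3. Fix a regular operator $P$ and one row of the following table.

| Case | Kind of automaton | Domain $D$ | Test systems |
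|---|---|---|---|
| 1 | safety | finite | finitely branching |
| 2 | tame Büchi | countable | $\aleph_0$-branching |
| 3 | tame | of size at most $\kappa$, for some infinite $\kappa$ | $\kappa$-branching |
| 4 | Büchi | countable | finitely branching |

A *small rule* is a sound rule for $P$ with a domain as shown that is complete up to refinement on the test systems. We shall turn any small rule into an automaton of the kind shown.

Take a disjunctive automaton for the complement of $P$, with initial state $z_0$, transitions $\Delta$ and priorities $\Omega$. Let $\mathcal A_0$ have the non-empty sets $Z$ of its states as states, the initial state $\{z_0\}$, and
$$\delta_0(Z,a)=\bigwedge_{z\in Z}\ \bigwedge_{Z'\in\Delta(z,a)}\Bigl(\mathcal N^1(\Omega(z)+1,Z')\ \vee\bigvee_{z'\in Z'}\mathcal N(\Omega(z)+1,\{z'\})\Bigr).$$
We call the conjuncts *clauses* and index them by $(z,Z')$. A relation as in (F3) assigns a member of $Z'$ to each successor, and a successor to each member of $Z'$. The automaton $\mathcal A_0$ is the dual of this description, so it recognises $P$. Let $Q_0$ be its set of states. Its priorities are positive, and we fix an even upper bound $e$ for them.

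Every sound rule yields strategies for this one automaton.

**Lemma 3.3.** *Let a rule with domain $D$ be sound for $P$. There is a graph $G$ on a subset of $D\times Q_0$, with priorities on its edges, such that:*

1. *every infinite path in $G$ has an even dominant priority;*
2. *if $s$ is bisimilar to a proved state, then Eve can play in $\mathcal A_0$ from $(s,\{z_0\})$ while tracing, round by round, a path in $G$ with the same priorities as the play.*

*Proof.* Consider a parity game on $D\times Q_0$. At $(d,Z)$, Adam picks $(a,d,Y)\in\mathit{Step}$ with $Y\ne\emptyset$ and a clause of $\delta_0(Z,a)$. Eve picks a literal, and its owner picks $d'\in Y$. The play continues with $d'$ and the target of the literal.

Suppose Adam wins from $(d_0,\{z_0\})$ for some $d_0\in\mathit{Init}$. Fix his positional strategy and turn his winning region into a system. If he picks $a$, $Y$ and $(z,Z')$ at $(d,Z)$, give this state the letter $a$ and the following successors:

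- all $(d',Z')$ with $d'\in Y$;
- for each $z'\in Z'$, the pair $(d_{z'},\{z'\})$, where $d_{z'}$ is his answer to the universal literal for $z'$.

The first projection is an annotation that proves $(d_0,\{z_0\})$.

On this system Adam can play the same choices in the game of $\mathcal A_0$. Indeed, at each position $((d,Z),\hat Z)$ that arises we have $Z\subseteq\hat Z$, so his clause is available. All literals in a clause have the same priority. Hence the visited system states form a play of his positional strategy with the same priorities, and he wins. This contradicts soundness.

So Eve wins from all these positions. Let $G$ be her winning region, with the rounds consistent with her positional strategy as edges. This gives claim 1. For claim 2, she maintains a state of the annotated system that is bisimilar to the current state. She reads $(a,d,Y)$ from it, follows her positional strategy, and transfers choices of successors along the bisimulation. ∎

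### 3.3. Automata with Budgets

We let Eve report priorities in batches. The automaton $\mathcal A^*$ has states $(Z,m)$ with $0\le m\le e$, and starts in $(\{z_0\},0)$. At $(Z,m)$, a literal of $\mathcal A_0$ with priority $\pi$ and target $Z'$ has two versions. Both keep the priority $\pi$ and carry an additional *label*:

- the *reporting* version has label $\max(m,\pi)$ and target $(Z',0)$;
- the *silent* version has label $0$ and target $(Z',\max(m,\pi))$.

In each clause, a literal is replaced by the disjunction of the following versions.

| Case | Existential literals | Universal literals |
|---|---|---|
| 1 | reporting | reporting |
| 2 | both | reporting |
| 3 | silent | reporting |
| 4 | both | both |

From now on $Q$, $q_0$ and $\delta$ refer to $\mathcal A^*$. An infinite sequence of its literals is *good* if its dominant label is positive and even. In case 3 it is also good if it is eventually silent and its dominant priority is even. In a play with infinitely many reports, the dominant label equals the dominant priority. Thus every good play has an even dominant priority.

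For $N\in\mathbb N$, a *budget* is a vector $b$ with a component $b_r\in\{0,\dots,N\}$ for each odd $r<e$. All vectors below are ordered lexicographically, with larger indices more significant. The *update* of $b$ by a label $\ell$ sets $b_r$ to $N$ for $r<\ell$, subtracts $1$ from $b_\ell$ if $\ell$ is odd, and leaves the other components unchanged.

The automaton $\mathcal A^N$ has states $(q,b)$ and starts in $(q_0,(N,\dots,N))$. In each round Eve may first lower the budget. The round then proceeds as in $\mathcal A^*$, and the budget is updated. A literal with odd label $\ell$ is *exhausted*, and unavailable, when $b_\ell=0$.

The priorities of $\mathcal A^N$ are as follows. In cases 1, 2 and 4, reporting literals get priority $2$ and silent ones get $1$. In case 3, reporting literals get priority $e$ and silent ones keep theirs. So $\mathcal A^N$ is of the kind required.

No play of $\mathcal A^N$ has an odd dominant label $r$, since the part of the budget with indices at least $r$ would descend forever. Hence Eve wins an infinite play exactly when it is good. Her winning strategies therefore project to $\mathcal A_0$, and
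$$\text{every state accepted by }\mathcal A^N\text{ satisfies }P. \tag{2}$$

We need certificates of rejection whose width does not depend on $N$. A *strategy graph* over a tree $T$ has vertices lying over pairs $(v,q)$, where $v$ is a node of $T$ and $q\in Q$. It has a root over the root of $T$ and $q_0$. Each vertex has a *move*: a clause of $\delta(q,\lambda(v))$, and a designated child of $v$ for each universal literal in it. A *reply* is an existential literal of that clause with any child, or a universal literal with its designated child. Each reply is either *blocked* or has an edge to a vertex over that child and the target of the literal.

The graph has *width at most $K$* if at most $K$ vertices lie over each node. A sequence of labels is *$n$-bounded* if, for each odd $r$, every segment without labels above $r$ contains $r$ at most $n$ times. A strategy graph is an *$n$-refutation* if:

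- **(R1)** no infinite path is good;
- **(R2)** no path from the root, followed by a blocked reply, has an $n$-bounded label sequence.

**Lemma 3.4.** *There is a number $K$, computable from $\mathcal A^*$, such that for every $n$ and $N=2(K+3)(n+1)$, each tree rejected by $\mathcal A^N$ has an $n$-refutation of width at most $K$.*

The proof is in Appendix A. The idea is that Adam need not track all budgets. Ordinal ranks measure his progress, and a tree of bounded size records which bounds on these ranks are worth keeping. The slack between $n$ and $N$ pays for switching between them.

### 3.4. A Finite Game

In the following game $\mathcal F$, Adam builds a tree satisfying $P$ together with a strategy graph of width at most $K$. Eve tells him where he must not block.

Let $\mathcal B$ be a disjunctive automaton for $P$. A *layer* is a partial map from the *slots* $1,\dots,K$ to $Q$. A position consists of a state $y$ of $\mathcal B$, a layer $L$, and a set of *active* slots in its domain. Initially $y$ is the initial state of $\mathcal B$, and there is one slot, which is active and carries $q_0$.

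In each round Adam picks a letter $a$, a clause of $\delta(L(i),a)$ for every slot $i$ in use, and a non-empty set of *outcomes*. An outcome consists of a state $y'$, a layer $L'$, and a partial map on the pairs of a slot and a literal of its clause. This map sends a pair either to "blocked" or to a slot of $L'$ carrying the target of the literal. In the latter case we speak of an *edge*. Adam must ensure that:

- the states $y'$ of the outcomes form a transition of $\mathcal B$ from $y$ on $a$;
- every pair with an existential literal is mapped in every outcome, and every pair with a universal literal in at least one;
- no literal of an active slot is blocked.

Eve picks an outcome and *selects* some of its edges that start in active slots. Their ends become the active slots. She wins if Adam cannot move, or if the play is infinite and both of the following hold:

- **(W1)** no infinite path of selected edges has an odd dominant label;
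- **(W2)** the sequence of states of $\mathcal B$ has an odd dominant priority, or some infinite path of edges is good.

The arena is finite and the condition is ω-regular, so (F2) applies.

**Lemma 3.5.** *If Eve wins $\mathcal F$, then $\mathcal A^N$ recognises $P$ for some $N$.*

*Proof.* Fix a finite-memory winning strategy. Let $n_0$ be $K$ times the number of pairs of a position and a memory state.

Under this strategy every path of selected edges is $n_0$-bounded. Otherwise, two of its edges with the same odd label $r$ and no larger label between them would start at the same position, memory state and slot. Adam could repeat the intervening rounds forever, which would violate (W1).

Put $n=n_0+1$ and take $N$ from Lemma 3.4. By (2), it suffices to exclude a state that satisfies $P$ and is rejected by $\mathcal A^N$. Unravel such a state into a tree $T$. Take an $n$-refutation of width at most $K$, and number its vertices over each node by slots. Over the root of $T$ keep only the root vertex.

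Adam now walks down $T$, following an accepting strategy for $\mathcal B$. At a node $v$ he plays $\lambda(v)$ and the clauses of the vertices over $v$. For each pair $(v',y')$ in the relation chosen for $\mathcal B$, he offers the outcome with state $y'$ that describes the replies leading to $v'$.

Each active slot ends an $n_0$-bounded path from the root. One more label leaves this path $n$-bounded, so by (R2) the slot has no blocked reply. Thus Adam can always move. By (R1) and the choice of his strategy for $\mathcal B$, the play violates (W2). This is a contradiction. ∎

**Lemma 3.6.** *If $P$ has a small rule, then Eve wins $\mathcal F$.*

*Proof.* Take $G$ from Lemma 3.3. For each odd $r<e$, apply Lemma 2.2 to the edges of priority at most $r$, marking those of priority $r$. This gives a vector $\mathrm{sig}(g)$ of ordinals for each vertex $g$.

For $\ell>0$, write $\xi'\lhd_\ell\xi$ if the restriction of $\xi'$ to the indices at least $\ell$ is lexicographically at most that of $\xi$, and strictly smaller when $\ell$ is odd. A finite path from $g$ to $g'$ with largest priority $\ell$ gives
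$$\mathrm{sig}(g')\lhd_\ell\mathrm{sig}(g). \tag{3}$$
The set $\{\xi'\in\mathrm{sig}(G)\mid\xi'\lhd_\ell\xi\}$ is an initial segment of the linear order $\mathrm{sig}(G)$, and it grows with $\xi$.

For each $j$ define a family $\mathcal O_j$ of finite sets of vertices of $G$. In cases 2 and 4, first write the countable set $G$ as the union of finite sets $G_0\subseteq G_1\subseteq\cdots$.

| Case | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\mathcal O_j$ | $\{G\}$ | $\{G_i\mid i\ge j\}$ | all finite subsets of $G$ | $\{G_j\}$ |

Suppose that Adam has a winning strategy in $\mathcal F$.

*Construction of a test system.* We build a tree $T$. Each node carries a finite play of Adam's strategy and, for each active slot, a *credit*, which is an initial segment of $\mathrm{sig}(G)$. The initial credit is all of $\mathrm{sig}(G)$. A node of depth $j$ gets the letter Adam plays next. It has one child for each outcome he offers and each $O\in\mathcal O_j$.

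At this child Eve selects edges as follows. Consider an edge from an active slot with credit $U$.

- If the edge is silent, it *offers* $U$.
- If it has label $\ell>0$ and $U\cap\mathrm{sig}(O)\ne\emptyset$, it offers $\{\xi'\in\mathrm{sig}(G)\mid\xi'\lhd_\ell\xi\}$, where $\xi=\max(U\cap\mathrm{sig}(O))$.
- Otherwise it makes no offer.

For each slot that receives an offer, Eve selects one edge with the largest offer. This offer becomes the credit of the slot.

Along a selected path, if a report with label $\ell$ uses $\xi$ and the next report uses $\xi'$, then $\xi'\lhd_\ell\xi$. By well-foundedness, (W1) holds on every branch. As Adam wins, he can always move, and (W2) fails on every branch. Hence $\mathcal B$ accepts $T$, and no branch carries a good path.

By the choice of the families $\mathcal O_j$, the tree $T$ is a test system. Its root satisfies $P$, so it is bisimilar to a proved state. Lemma 3.3 gives Eve a strategy in $\mathcal A_0$ on $T$ that traces a path in $G$.

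*Construction of a good path.* We build a play of this strategy together with a path of edges. At position $(v,Z)$ we hold an active slot at $v$ carrying some $(Z,m)$. Let $g$ be the vertex of $G$ reached at the last report, or the starting vertex if there has been no report. We maintain that $\mathrm{sig}(g)$ belongs to the credit of the slot.

Let $v$ have depth $j$, and let Adam play the clause of our slot.

- Suppose Eve picks an existential literal and a child with set $O$. Use the reporting version if it exists and $g\in O$. Otherwise use the silent version, which then exists.
- Suppose she picks a universal literal. Use the reporting version if some $O\in\mathcal O_j$ contains $g$. This can fail only in case 4, where we then use the silent version. Let Adam pick a child whose outcome maps the chosen version, with $g\in O$ if we report.

The slot is active, so the chosen version is not blocked and gives an edge. If the edge is silent, its offer contains $\mathrm{sig}(g)$. If it reports, its label is the largest priority on the path from $g$ to the new vertex $g'$ of $G$. Since $\mathrm{sig}(g)\le\xi$, its offer contains $\mathrm{sig}(g')$ by (3). In both cases the next slot is active and the invariant is preserved.

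The resulting infinite path has an even dominant priority. In cases 1, 2 and 4 it reports infinitely often, because each $g$ lies in every member of $\mathcal O_j$ for large $j$. In case 3 it is good whether or not it reports infinitely often. So it is good in every case, a contradiction. ∎

### 3.5. Optimal Variants

**Proposition 3.7.** *For a regular operator $P$ and each of the four cases, the following are equivalent and decidable:*

1. *$P$ is recognised by an automaton of the given kind;*
2. *$P$ has a small rule;*
3. *Eve wins $\mathcal F$.*

*Proof.* Lemma 2.3 shows that 1 implies 2, with $\kappa=\aleph_1$ in case 3. Lemma 3.6 shows that 2 implies 3, and Lemma 3.5 that 3 implies 1. The game is computable from an automaton for $P$ and the case, and (F2) decides its winner. ∎

The *variant ordinal* of $P$ on a class of systems is the least ordinal $\alpha\ge1$ such that some sound comparison rule for $P$ is complete on the class with $V=\alpha$.

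**Theorem 3.8.** *Let $P$ be a regular operator and $\kappa$ an infinite cardinal.*

*(i) On $\kappa$-branching systems, the variant ordinal of $P$ is*
$$\begin{cases}1&\text{if $P$ is safety,}\\ \omega&\text{if $P$ is tame Büchi but not safety,}\\ \omega_1&\text{if $P$ is tame but not tame Büchi,}\\ \kappa^+&\text{if $P$ is not tame.}\end{cases}$$
*In the first three cases the same ordinal suffices on all systems.*

*(ii) On finitely branching systems it is $1$ if $P$ is safety, $\omega$ if $P$ is Büchi but not safety, and $\omega_1$ otherwise.*

*(iii) If the value $\alpha$ in (i) or (ii) is infinite, then no sound rule with a domain of cardinality below $\alpha$ is complete on that class, even up to refinement.*

*(iv) It is decidable from an automaton or a μ-calculus formula for $P$ which cases apply.*

*Proof.* The upper bounds come from Lemma 2.3, since finitely branching systems are also $\aleph_0$-branching.

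For (iii), apply Proposition 3.7 to a sound rule that is complete up to refinement on the class. If its domain is finite, then $P$ is safety. On $\kappa$-branching systems, a countable domain makes $P$ tame Büchi, and a domain of size at most $\kappa$ makes $P$ tame. On finitely branching systems, a countable domain makes $P$ Büchi.

Each infinite value $\alpha$ in the theorem is a cardinal. A comparison rule with $V=\beta<\alpha$ therefore has a domain of cardinality below $\alpha$, so the upper bounds are exact. Claim (iv) is part of Proposition 3.7. ∎

Thus in Theorem 3.1 each temporal operator can be handled with variants below its own variant ordinal.

### 3.6. Examples

Let *persistence* be the operator "on every trace, $p$ holds from some point on". Let *controlled persistence* be recognised by the automaton with states $q_0,q_1$ and
$$\delta(q_i,a)=\begin{cases}\mathcal N^1(\pi_a,q_0)\wedge\mathcal N^1(\pi_a,q_1)&\text{if $p_i$ holds in $a$,}\\ \text{false}&\text{otherwise,}\end{cases}$$
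where $\pi_a=0$ if $p$ holds in $a$ and $\pi_a=1$ otherwise. It says that the machine can answer every sequence of binary requests so that $p$ eventually persists. The variant ordinals are as follows.

| Operator | Finitely branching | $\kappa$-branching |
|---|---|---|
| $\square p$, $\square^1p$ | $1$ | $1$ |
| $\lozenge^1p$ | $\omega$ | $\omega$ |
| $\lozenge p$ | $\omega$ | $\kappa^+$ |
| controlled persistence | $\omega_1$ | $\omega_1$ |
| persistence | $\omega_1$ | $\kappa^+$ |

The obvious one-state automata for the first three rows are safety, tame Büchi and Büchi, respectively. The automaton for controlled persistence is tame, as it has no universal literal.

Suppose $\lozenge p$ or persistence were tame. It would then have a sound rule with a fixed infinite domain $D$ that is complete on all systems. Take as states the ordinals below a cardinal larger than $|D|$, with $\beta\to\alpha$ for $\alpha<\beta$, a loop at $0$, and $p$ true only at $0$. Some annotation proves all states, and two states $0<\alpha<\beta$ receive the same value. Giving $\alpha$ the successors of $\beta$ preserves the annotation and creates a loop avoiding $p$, contrary to soundness. The same argument with a finite $D$ and the steps $n+1\to n$ shows that neither $\lozenge p$ nor $\lozenge^1p$ is safety.

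Finally, consider binary trees in which $p_1$ marks the right children and $p_0$ all other nodes. There both persistence operators say that every branch has finitely many nodes violating $p$. No Büchi tree automaton recognises this language [22], even with alternation [19]. So neither operator is Büchi.

## 4. Discussion and Conclusions

We have characterised the operators that admit complete comparison rules and found the optimal range of variants for each. For TREBL itself, natural numbers suffice on finitely branching machines. Under unrestricted choice, no fixed set of values suffices for $\lozenge$, whatever one-step rule or bisimilar refinement is used.

Complete deductive systems for expressive temporal logics are well established. They include those of Kesten and Pnueli for CTL$^*$ [15] and of Namjoshi for the μ-calculus [20]. Lotan et al. [18] use rankings for first-order linear-time properties. Lemma 2.3 follows the signature method of Streett and Emerson [26]. Theorem 3.2 combines the theorem of Janin and Walukiewicz [14] with an MSO description of order constraints, an idea used by Carapelle, Kartzow and Lohrey [5].

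The closest predecessor of Theorem 3.8 is the dichotomy of Niwiński, Parys and Skrzypczak [21], which builds on Skrzypczak and Walukiewicz [25]. For a fixed MSO formula with one well-founded witness on the binary tree, they show that the ranks needed are either bounded below $\omega^2$ or unbounded in $\omega_1$. Theorem 3.8 instead optimises over all rules, treats nested parity ranks, and covers every infinite branching degree. Its safety case is closely related to known results on the first level of the μ-calculus [12, 16]. Tame Büchi and tame automata resemble the continuous and $\aleph_1$-continuous fragments of Fontaine [9] and of Gouveia and Santocanale [10].

Several techniques are borrowed. Replacing priorities by counters goes back to Colcombet and Löding [6], and reporting resembles Lehtinen's register games [17]. Extracting a bound from a finite-memory strategy follows Bojańczyk [3]. The cell trees in the appendix adapt Safra's construction [23]. Lemma 3.4 trades bounds for memory in the sense of Fijalkow et al. [8], but for the player who opposes boundedness.

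The limitations are as follows. The auxiliary predicates and variants need not be definable in a fixed first-order language. The decision procedure, as given, is non-elementary. Properties that relate several traces, such as bounded deducibility, are not covered.

## Appendix A. Refutations of Bounded Width

We prove Lemma 3.4. Define
$$k_{e-1}=|Q|,\qquad k_{p-2}=4k_p(k_p+2)^{k_p+2}\quad(p=e-1,e-3,\dots,1),\qquad K=k_{-1}.$$
Put $u=n+1$, so that $N=2(K+3)u$. Let $T$ be a tree rejected by $\mathcal A^N$. We remove the components of the budget one at a time, starting with the most significant.

### A.1. The Induction Hypothesis

A *stage-$p$ graph* is a strategy graph over $T$, except that a reply may also be *exhausted*, in which case it is neither blocked nor has an edge. Its vertices are pairs $(\tau,b)$. The *type* $\tau$ determines the underlying pair $(v,q)$, and there are at most $k_p$ types over each node. The budget $b$ has a component in $\{0,\dots,N\}$ for each odd $r$ with $1\le r\le p$. At the root all components equal $N$.

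A *type path* is a sequence of edges, each starting at a vertex of the same type as the end of its predecessor. We require:

- **(S1)** If $(\tau,b)$ is a vertex and $b'<b$, then $(\tau,b')$ is a vertex. Passing to it is a *lowering*.
- **(S2)** A reply is exhausted only if its label $\ell$ is odd, $\ell\le p$ and $b_\ell=0$. Along an edge with label $\ell$, the new budget is componentwise at least the update of the old one by $\ell$.
- **(S3)** No infinite path of edges and lowerings is good.
- **(S4)** No infinite type path has an even dominant label greater than $p+1$.
- **(S5)** No type path from the type of the root, followed by a blocked reply at a vertex of its last type, is $n$-bounded.

At stage $-1$ budgets are empty, vertices coincide with types, and no reply is exhausted. By (S3) and (S5), such a graph is the required refutation.

For stage $e-1$, take the pairs $(v,q)$ as types, and Adam's winning positions $(v,q,b)$ in $\mathcal A^N$ as vertices. Since Eve may lower budgets, (S1) holds. Regard the position after her lowering as depending only on $v$, $q$ and the lowered budget, and fix a positional winning strategy for Adam. The move at $(v,q,b)$ is his move when the lowered budget is $b$, with arbitrary children designated for exhausted literals. Edges follow the game, and nothing is blocked. Paths with lowerings are plays of his strategy, which gives (S3). Condition (S2) is clear, and (S4) and (S5) are vacuous.

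Now suppose a stage-$p$ graph is given, with $p\ge1$, and write $k=k_p$. We construct a stage-$(p-2)$ graph.

### A.2. Ranks and Cell Trees

Let $\beta(x)$ be the component $b_p$ of a vertex $x$. Call $x$ *fresh* if all its other budget components equal $N$.

Apply Lemma 2.2 to the lowerings and the edges with label at most $p+1$, marking the edges with label $p+1$. This is possible by (S3), and gives a rank $\rho$.

For an ordinal $\theta$ and a type $\tau$, let $\mathrm{best}(\theta,\tau)$ be the fresh vertex of type $\tau$ and rank at most $\theta$ with the largest $\beta$. Let $w(\theta,\tau)$ be this value of $\beta$, or $-1$ if there is no such vertex. The function $w$ is monotone in $\theta$. A vertex $x$ with $\beta(x)>0$ can be lowered to the budget $(\beta(x)-1,N,\dots,N)$. Hence
$$\beta(x)\le w(\theta,\tau)+1\quad\text{whenever $x$ has type $\tau$ and }\rho(x)\le\theta. \tag{4}$$

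To each node $v$ of $T$ we attach a finite tree $H_v$ of *cells*, with siblings ordered by age. Each cell $c$ has an ordinal $\theta(c)$, smaller than that of its parent. The root cell has depth $0$ and a fixed ordinal above all ranks. For a cell $c$ of depth $j$, define two sets of types over $v$:
$$A(c)=\{\tau\mid w(\theta(c),\tau)\ge2ju\},\qquad R(c)=\{\tau\mid w(\theta(c),\tau)\ge(2j+1)u\}.$$
If $c'$ is a proper descendant of $c$, then $A(c')\subseteq R(c)\subseteq A(c)$. The $R$-sets of siblings are comparable under inclusion.

At the root of $T$ there is only the root cell. For a child $v'$ of $v$, obtain $H_{v'}$ from $H_v$ by three operations, evaluating $A$ and $R$ over $v'$.

1. **Grow.** Give each existing cell $c$ a new youngest child $c^*$. Its ordinal is the largest among the ordinals of the children of $c$ and the ranks below $\theta(c)$ of the finitely many vertices over $v'$. If there is no such ordinal, $c$ remains a leaf.
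2. **Prune.** Scan the children of each cell from oldest to youngest. Keep the oldest and the youngest. Delete any other child, with its descendants, if its $R$-set is contained in that of the last child kept.
3. **Contract.** Take the topmost non-root cells $c$ that have a child $c'$ with $A(c')=A(c)$. For each of them, choose such a $c'$, replace $\theta(c)$ by $\theta(c')$, and delete all proper descendants of $c$.

For a child $d$ deleted in a scan, let $d^-$ and $d^+$ be its nearest kept older and younger siblings. Before contraction,
$$R(d)\subseteq R(d^-)\quad\text{and}\quad\theta(d)\le\theta(d^+). \tag{5}$$
The second claim is clear if $d^+$ is the youngest child. Otherwise $R(d^+)\not\subseteq R(d^-)$, so $R(d^+)\not\subseteq R(d)$, and monotonicity of $w$ applies.

The $R$-sets of the kept children, apart from the youngest, increase strictly. So each cell has at most $k+2$ children. Below the root, the $A$-sets computed before contraction decrease strictly along every surviving branch. So the depth is at most $k+1$, and at most $k+2$ just after growing. In particular, $H_{v'}$ has at most $(k+2)^{k+2}$ cells.

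### A.3. The New Graph

Consider triples $(x,c,f)$, where $x$ is an old vertex of type $\tau$, $c$ is a cell of depth $j$ at the same node, and $f\in\{0,1\}$. The *surplus* of the triple is $\beta(x)-(2j+f)u$. The triple is *admissible* if $\rho(x)\le\theta(c)$ and its surplus is positive. By (4), admissibility implies
$$\tau\in A(c),\qquad\text{and }\tau\in R(c)\text{ if }f=1. \tag{6}$$

The new vertices are the admissible triples with $c\in H_v$ and $\beta(x)\ge w(\theta(c),\tau)$. The new type is $(\tau,\beta(x),c,f)$, and the new budget consists of the remaining components of the budget of $x$. By (4), only two values of $\beta(x)$ are possible for given $\tau$ and $c$. So there are at most $k_{p-2}$ new types over each node. The new root consists of the old root, the root cell and $f=1$.

A new vertex $(x,c,f)$ has the move of $x$ and inherits its blocked and exhausted replies. No reply with label $p$ is exhausted, since $\beta(x)>0$. For an old edge from $x$ to $x'$ with label $\ell$, form the following triple in the grown tree:
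$$\begin{cases}(x',c,f)&\text{if }\ell\le p,\\ (x',c^*,1)&\text{if }\ell=p+1,\\ (x',\text{root cell},1)&\text{if }\ell>p+1.\end{cases}$$
The rank condition holds in each case. In the second, $\rho(x')<\rho(x)\le\theta(c)$, so $c^*$ exists and $\rho(x')\le\theta(c^*)$.

If $\ell>p$, then $\beta(x')=N$ and the surplus is at least $N-(2k+5)u\ge u$. If the surplus is not positive, which requires $\ell=p$, we block the reply. Otherwise the triple is admissible, and we adjust it in three steps. Let $\tau$ be the type of $x'$.

- **(a)** If pruning deletes its cell, let $d$ be the topmost deleted cell above or equal to it. If $\tau\in R(d)$, the triple is *absorbed* and becomes $(\mathrm{best}(\theta(d^-),\tau),d^-,0)$. Otherwise (6) shows that its cell is $d$ and $f=0$. It is then *shifted* and becomes $(x',d^+,0)$.
- **(b)** If its cell is now equal to or below a cell $d$ that is contracted, it becomes $(\mathrm{best}(\theta(d),\tau),d,1)$, using the new ordinal of $d$.
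- **(c)** If it now has cell $d$ and its value of $\beta$ is below $w(\theta(d),\tau)$, its vertex is replaced by $\mathrm{best}(\theta(d),\tau)$.

By (5), absorption gives an admissible triple of surplus at least $u$, and shifting preserves both admissibility and the surplus. In (b), let $d$ have depth $j$ and let $d'$ be the child used in the contraction. By (6), $\tau\in A(d)=A(d')$. The new value of $\beta$ is thus at least $2(j+1)u$, and the surplus is at least $u$. Step (c) can only raise the surplus. The result is a new vertex, and the new edge leads to it.

### A.4. Verification

The old vertex in the resulting triple is either $x'$ or a fresh vertex of the same old type. This gives (S2), and it shows that new type paths project to old type paths. Condition (S1) holds because lowering does not increase $\rho$.

**Condition (S5).** Inherited blocked replies are covered by projection. The surplus is determined by the new type. It is at least $u$ at the root and after each label above $p$. On any other edge it either becomes at least $u$, or does not decrease, or decreases by $1$ at a label $p$. A newly blocked reply therefore completes a segment with at least $u=n+1$ labels $p$ and no larger label.

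**Condition (S4).** Even dominant labels above $p+1$ are covered by projection. Suppose a type path has dominant label $p+1$, and discard a prefix so that no larger label occurs. The path runs along a branch of $T$, on which we identify each cell with its surviving copies.

Call a cell *stable* if it is never deleted and the path eventually stays in its subtree. The root cell is stable. We show that every stable cell $c$ has a stable child, which contradicts the bound on depth.

No proper ancestor of $c$ is contracted while $c$ exists. The cell $c$ itself is contracted only finitely often, because each contraction lowers its ordinal. After the last contraction, the next label $p+1$ puts the path strictly below $c$, and it stays there.

Consider the place, in order of age, of the child of $c$ whose subtree contains the path. This place never increases, not even under a shift, and it decreases with each absorption among the children of $c$. So it is eventually constant, and from then on no such absorption occurs.

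At the next label $p+1$, the triple moves strictly below this child. From then on it is strictly below the child or has $f=1$, because contractions set $f=1$, and deeper absorptions and shifts leave it strictly below. By (6), its old type then always belongs to the $R$-set of the child. Pruning the child would thus cause an absorption, which has been excluded. So the child is stable.

**Condition (S3).** A path with lowerings is a type path. If its dominant label is odd, it is not good. An even dominant label of at least $p+1$ has just been excluded. So assume that its labels are eventually below $p$.

The depth of its cell then never increases and is eventually constant. From that point on, steps (a) and (b) affect the triple only with $d$ equal to its own cell, so the parent of its cell is fixed. Its place among its siblings never increases and decreases with each absorption. Hence there are finitely many absorptions.

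Suppose step (b) applies after the last absorption. Then $f=1$ from that moment on, so the triple is never shifted again and stays in one cell. That cell is contracted only finitely often. Thus step (b) applies finitely often.

Thereafter $\beta$ never decreases, and each use of step (c) increases it. Since $\beta\le N$, step (c) also applies finitely often. A tail of the path therefore projects to a path of old edges and lowerings with the same literals. Goodness depends only on tails, so the old condition (S3) shows that the path is not good.

This completes the induction and the proof of Lemma 3.4. ∎
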